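# COMPETITIVE DOMINATING ESTIMATORS AND MSE-BOUNDS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

An inadmissible linear estimator is usually dominated by many others, and the saddle-point method selects the one with the largest worst-case reduction in mean-squared error (MSE). We ask whether a single estimator can obtain, at every parameter value, a fixed fraction of the largest reduction that any dominating linear estimator obtains there. The saddle-point estimator offers no such guarantee in general. We determine the best guarantee for every parameter set in $\mathbb C^m$. It is $1/(m+1)$ on an ellipsoid, where a determinant maximization attains it, and $1/(m^2+1)$ on a box. On an ellipsoid, an original estimator whose bias has rank $r$ allows the sharp dimension-free fraction $(1+\sqrt{r+1})^{-2}$. For bounds with linear bias that dominate the Cramér-Rao bound, the sharp fraction is $3/4$ in scalar models, and $1/(m+1)$ in vector models with quadratic inverse Fisher information.

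## 1. INTRODUCTION

Suppose that a deterministic vector $x$, known to lie in a nonempty set $\mathcal U\subseteq\mathbb C^m$, is observed through

$$y=Hx+w, \tag{1}$$

where $H$ has rank $m$ and the noise $w$ has mean zero and covariance $C_w\succ0$. No linear estimator $Gy$ has the smallest mean-squared error (MSE) at every $x$. A given estimator $G_0y$ may, however, be *dominated*: another linear estimator has no larger MSE on $\mathcal U$, and smaller MSE somewhere. Otherwise $G_0$ is *admissible*. In a general model $p(y;x)$, the same notions apply to MSE bounds with a linear bias, and the Cramér-Rao lower bound (CRLB) plays the role of $G_0$.

Eldar [1, 2, 3] proposed improving $G_0$ by maximizing the worst-case reduction in MSE. In the model (1), the solution of this saddle-point problem is admissible, and it has smaller MSE at every point of $\mathcal U$ whenever $G_0$ is inadmissible [1, Theorem 1].

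This choice can be costly. Let $y=x+w$ be scalar, with unit noise variance and $|x|\le U$, and let $G_0=2$. The reduction at $x=0$ is $4-|G|^2$, and $G=0$ achieves a reduction of $4$ everywhere. The saddle-point estimator is therefore $\hat x=0$, however large $U$ is. Yet $\hat x=y$ also dominates $G_0$, with reduction $3+|x|^2$.

Every selection among the dominating estimators gives up something at some $x$. How much must be given up? We call an estimator *$c$-competitive* if, at each $x\in\mathcal U$, its reduction in MSE is at least $1/c$ times that of every dominating linear estimator. Our goal is to find the smallest $c$ that can be guaranteed, and estimators that achieve it.

The closest criteria in estimation are minimax regret [4] and restricted Bayes estimation [5]. The first compares with the best estimator for each $x$, but additively and with no domination requirement. The second constrains the risk, but optimizes for one prior. Our criterion is that of Kalai and Smorodinsky [6] in bargaining theory, with a player for each $x$. For $N$ players, averaging their preferred choices gives $c=N$, which is of no use on an infinite set. We are not aware of earlier guarantees of this kind for dominating estimators.

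Section 2 gives the exact worst-case value of $c$ on an arbitrary set, and shows that it does not depend on $H$ or $C_w$. Section 3 treats ellipsoids. There a Tikhonov estimator attains the optimal value $m+1$, and the dimension can be replaced by the rank of the bias. We also show that the value stays linear in $m$ on intersections of three ellipsoids, but can be quadratic for four. Section 4 develops the corresponding results for the CRLB.

Throughout, $A\succeq B$ means that $A-B$ is nonnegative definite, and concavity of matrix functions refers to this order. The standard basis vectors are $e_j$, and $Q=H^*C_w^{-1}H$. Unless stated otherwise, a *prior* is a probability measure on finitely many points of $\mathcal U$.

## 2. COMPETITIVE ESTIMATORS

The MSE of $Gy$ and its *gain* over $G_0y$ are

$$\epsilon(G,x)=\|(I-GH)x\|^2+\mathrm{Tr}(GC_wG^*),\qquad g_G(x)=\epsilon(G_0,x)-\epsilon(G,x). \tag{2}$$

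The gain is strictly concave in $G$, and the set $\mathcal D=\{G: g_G\ge0\text{ on }\mathcal U\}$ is convex and compact. An estimator $G$ is $c$-competitive, for $c>0$, if

$$c\,g_G(x)\ \ge\ \bar g(x)\triangleq\max_{G'\in\mathcal D}g_{G'}(x)\quad\text{for all }x\in\mathcal U. \tag{3}$$

If $G_0$ is inadmissible, then $\bar g>0$, so such an estimator strictly dominates $G_0$.

Every gain belongs to the real vector space $\mathcal F$ of functions $v+x^*Fx$ with $F$ Hermitian. Let $\mathcal P$ consist of the members of $\mathcal F$ that are nonnegative on $\mathcal U$. Define

$$K_\mu(x)=\sup\{f(x): f\in\mathcal P,\ E_\mu f\le1\},\qquad \nu(\mathcal U)=\sup_\mu E_\mu K_\mu, \tag{4}$$

where $\mu$ ranges over priors. The reciprocal of $K_\mu$ is the dual form of the maximal mass function of moment theory [7]. The next theorem shows that (4) answers our question.

**Theorem 1.** *Fix $H$, $C_w$ and $\mathcal U$, and let $\nu=\nu(\mathcal U)$. Then*

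1. *for every $G_0$ there is an admissible $\nu$-competitive estimator;*
2. *for every $c<\nu$ there is a $G_0$ for which no linear estimator is $c$-competitive;*
3. *$\nu\le m^2+1$.*

*Proof.* Given a prior $\mu$, let $\beta=\max_{G\in\mathcal D}E_\mu g_G$. Then $\bar g\le\beta K_\mu$ on the support of $\mu$, so some $G\in\mathcal D$ satisfies $E_\mu(\nu g_G-\bar g)\ge0$. By the minimax theorem, on each finite subset of $\mathcal U$ some $G\in\mathcal D$ satisfies $\nu g_G\ge\bar g$. Compactness of $\mathcal D$ extends this to all of $\mathcal U$.

The $\nu$-competitive estimators thus form a nonempty compact convex set. Maximize $g_G(x_0)$ over this set, for one fixed $x_0\in\mathcal U$. The maximizer is unique, and an estimator dominating it would be another maximizer. It is therefore admissible, which proves part 1.

For part 2, fix $\mu$ and put $S=E_\mu xx^*$. Write $G(R)=(I-R)Q^{-1}H^*C_w^{-1}$, so that

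$$\epsilon(G(R),x)=\|Rx\|^2+\mathrm{Tr}\big((I-R)Q^{-1}(I-R)^*\big).$$

The minimizer of $E_\mu\epsilon(G,x)$ over all $G$ is the Wiener filter $G_S=G(R_S)$, with $R_S=(I+SQ)^{-1}$. Choose $G_0=G(e^{\mathrm i\theta}R_S)$ with small $\theta>0$. Since $R_SQ^{-1}=(Q+QSQ)^{-1}\succ0$,

$$\epsilon(G_0,x)=\epsilon(G_S,x)+\eta,\qquad \eta=2(1-\cos\theta)\,\mathrm{Tr}(R_SQ^{-1})>0.$$

Hence $E_\mu g_G\le\eta$ for every $G$. We claim that

$$\liminf_{\eta\to0}\ \bar g(x)/\eta\ \ge\ K_\mu(x),\qquad x\in\mathcal U. \tag{5}$$

The supremum defining $K_\mu$ is unchanged if we require that $E_\mu f=1$ and that $f(x)/(1+\|x\|^2)$ be bounded away from zero on $\mathcal U$. Indeed, we can add a constant to $f$, and then mix it with a small amount of $(1+\|x\|^2)/(1+\mathrm{Tr}\,S)$.

For such an $f=v+x^*Fx$, take $G=G(R)$ with $R=R_S-\frac\eta2(R_S^*)^{-1}F$. The quadratic part of $g_G$ has matrix $\eta F+O(\eta^2)$. Since $G_S$ minimizes the average MSE and $G-G_S=O(\eta)$, we have $E_\mu g_G=\eta+O(\eta^2)$. The constant term of $g_G$ is therefore $\eta v+O(\eta^2)$, and

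$$|g_G(x)-\eta f(x)|\le O(\eta^2)(1+\|x\|^2).$$

Thus $G\in\mathcal D$ for small $\eta$, which gives (5). A $c$-competitive estimator requires $c\eta\ge E_\mu\bar g$. If $E_\mu K_\mu>c$, then this fails for small $\eta$.

For part 3, consider all priors carried by the support of $\mu$ that give every $f\in\mathcal F$ the same mean as $\mu$. They form a polytope and share the function $K_\mu$. The mean of $K_\mu$ is largest at a vertex $\mu'$, which has at most $\dim\mathcal F=m^2+1$ atoms. Each atom contributes $\mu'(\{x\})K_{\mu'}(x)\le1$. □

The following lemma provides lower bounds on $\nu$.

**Lemma 1.**

1. *If $x_1,\dots,x_N\in\mathcal U$ and $f_1,\dots,f_N\in\mathcal P$ satisfy $f_j(x_j)>0$, and $f_j(x_l)=0$ for $l<j$, then $\nu(\mathcal U)\ge N$.*
2. *If $\mathcal U$ is compact and $f\in\mathcal P$ has a nonempty zero set $\mathcal Z$ in $\mathcal U$, then $\nu(\mathcal U)\ge\nu(\mathcal Z)$.*

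*Proof.* For part 1, give $x_j$ a mass $\mu_j$ proportional to $\delta^j$. Then $\mu_jK_\mu(x_j)\ge\mu_jf_j(x_j)/E_\mu f_j\to1$ as $\delta\to0$.

For part 2, let $h\in\mathcal F$ be nonnegative on $\mathcal Z$, and let $\delta>0$. By compactness, $h+\delta+Lf\in\mathcal P$ for large $L$. So for priors on $\mathcal Z$, the values of $K_\mu$ on $\mathcal Z$ are the same for both sets. □

**Corollary 1.** *If $\mathcal U$ contains $0$ and spans $\mathbb C^m$, then $\nu(\mathcal U)\ge m+1$. On the box $|\mathrm{Re}\,x_j|\le1$, $|\mathrm{Im}\,x_j|\le1$, $1\le j\le m$, we have $\nu=m^2+1$.*

*Proof.* We use Lemma 1.1. For the first claim, start with the point $0$ and the function $1$. Continue with a basis contained in $\mathcal U$ and the squared moduli of its coordinate functionals.

For the box, let $\Pi$ be the convex hull of the matrices $xx^*$ over its vertices. At a uniformly chosen vertex, the diagonal of $xx^*$ is constant. The real and imaginary parts above the diagonal are uncorrelated and have positive variance. Hence the polytope $\Pi$ has dimension $d=m^2-m$.

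Take a chain of faces $\emptyset=\Pi_{-1}\subsetneq\Pi_0\subsetneq\dots\subsetneq\Pi_d=\Pi$. For $0\le j\le d$, choose a vertex of the box with $xx^*\in\Pi_j\setminus\Pi_{j-1}$. Pair it with an affine function of $xx^*$ that is nonnegative on $\Pi$ and has zero set $\Pi_{j-1}$. Adding a large multiple of $2m-\|x\|^2$ preserves its values at the vertices and makes it concave in $x$, hence nonnegative on the box.

Finally, append the $m$ functions $2-|x_l|^2$, each paired with a vertex whose $l$th coordinate has been set to zero. This gives $d+1+m=m^2+1$ pairs. □

The dependence on $m$ is not caused by restricting our own estimator to be linear. Let $\mathcal U=\mathbb C^m$, let the noise be circular Gaussian, and take $S\succ0$ in the proof of Theorem 1. Under the circular Gaussian prior with covariance $S$, no estimator of any form has mean gain above $\eta$. The functions $|a^*x|^2$ show that $K_\mu(x)\ge x^*S^{-1}x$, which has mean $m$. By (5) and Fatou's lemma, nonlinear estimators cannot guarantee (3) with $c<m$.

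## 3. COMPETITIVE ESTIMATORS ON AN ELLIPSOID

We now let $\mathcal U=\{x:x^*Tx\le1\}$ with $T\succ0$. Put $R_0=I-G_0H$, $A=R_0^*R_0$, and

$$v(G)=\mathrm{Tr}(G_0C_wG_0^*)-\mathrm{Tr}(GC_wG^*),\qquad \Gamma(G)=v(G)T+A-(I-GH)^*(I-GH).$$

Both functions are concave, and

$$g_G(x)=v(G)(1-x^*Tx)+x^*\Gamma(G)x. \tag{6}$$

Evaluating (6) at $0$ and on the boundary shows that $G\in\mathcal D$ if and only if $v(G)\ge0$ and $\Gamma(G)\succeq0$. If $G_0$ is inadmissible, then the saddle-point estimator has $v>0$ and $\Gamma\succ0$.

### 3.1. Determinant Maximization

We use a matrix form of Nash's bargaining product [8]. The lemma below is the optimality argument familiar from D-optimal design [9] and analytic centers [10].

**Lemma 2.** *Let $X$ be a continuous concave map from a compact convex set to the nonnegative definite $N\times N$ matrices. Let $\mathcal L$ be the sum of the ranges of its values, and let $X^\circ$ be a value with the largest determinant on $\mathcal L$. Then every value satisfies $X\preceq NX^\circ$, and $X\succeq X^\circ$ implies $X=X^\circ$.*

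*Proof.* Restrict all matrices to $\mathcal L$. By concavity, the value at a suitable finite average is positive definite, so $X^\circ\succ0$. Concavity also gives $\det((1-t)X^\circ+tX)\le\det X^\circ$ for $0\le t\le1$. Differentiating at $t=0$ yields $\mathrm{Tr}((X^\circ)^{-1}X)\le N$, and the first claim follows. The second holds because the determinant is strictly increasing on positive definite matrices. □

**Theorem 2.** *Let $G_0$ be inadmissible on the ellipsoid $\mathcal U$, and define*

$$G^\circ=\arg\max_{G\in\mathcal D}\ \{\log v(G)+\log\det\Gamma(G)\}. \tag{7}$$

*Then*

1. *$G^\circ$ is unique, admissible and $(m+1)$-competitive;*
2. *$G^\circ$ is the Tikhonov estimator $(Q+\alpha\Gamma^\circ)^{-1}H^*C_w^{-1}$, where $\Gamma^\circ=\Gamma(G^\circ)$ and $\alpha=1/v(G^\circ)+\mathrm{Tr}((\Gamma^\circ)^{-1}T)$;*
3. *for every $H$, $C_w$ and $T$, no constant below $m+1$ can be guaranteed for all $G_0$.*

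*Proof.* The objective is strictly concave. Apply Lemma 2 to $X=\mathrm{diag}(v,\Gamma)$ on $\mathcal D$. By (6), its two conclusions give competitiveness and admissibility.

The maximizer is interior, so it is a stationary point of

$$\frac{v(G)}{v(G^\circ)}+\mathrm{Tr}\big((\Gamma^\circ)^{-1}\Gamma(G)\big)=\text{const}-\alpha\,\mathrm{Tr}\big(GC_wG^*+(I-GH)S(I-GH)^*\big),$$

where $S=(\alpha\Gamma^\circ)^{-1}$. It is therefore the Wiener filter for $S$, which is part 2. Part 3 follows from Theorem 1 and Corollary 1. □

Thus, among spanning sets that contain the origin, ellipsoids have the smallest possible $\nu$ and boxes the largest. Schur complements turn (7) into a standard determinant maximization problem [11].

In the scalar example of Section 1, as $U\to\infty$, problem (7) maximizes $(4-G^2)G(2-G)$ over $0<G<2$. The solution is $(\sqrt{17}-1)/4\approx0.78$, with gain approximately $3.39+0.95|x|^2$. No linear estimator gains more than $4+|x|^2$.

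### 3.2. Estimators with Low-Rank Bias

For least squares, $R_0=0$. For least squares with $r$ components discarded, $R_0$ has rank $r$. In these cases the dimension drops out.

**Theorem 3.** *Let $r$ be the rank of $I-G_0H$.*

1. *If $r=0$, then the saddle-point estimator is $4$-competitive on every set $\mathcal U$.*
2. *On an ellipsoid, there is an admissible $(1+\sqrt{r+1})^2$-competitive estimator.*
3. *For each $r\ge0$, no smaller constant holds in part 2 for all $m$ and all models.*

*Proof.* If $r=0$ and $G\in\mathcal D$, then $g_G(x)=v(G)-\|(I-GH)x\|^2$ lies in $[0,v(G)]$ on $\mathcal U$. The midpoint of $G_0$ and $G$ gains at least $v(G)/2-\|(I-GH)x\|^2/4\ge v(G)/4$ throughout $\mathcal U$. The saddle-point estimator maximizes the worst-case gain, so it also gains at least $v(G)/4$. This proves part 1.

For part 2, we may assume that $G_0$ is inadmissible and, by part 1 and Theorem 2, that $0<r<m$. Put $s=\sqrt{r+1}$, $\kappa=1+s$ and $\tau=s/\kappa$. With $D=(G_0-G)H$, define the concave function

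$$X(G)=v(G)T-R_0^*D-D^*R_0-\tau D^*D=\Gamma(G)+(1-\tau)D^*D.$$

Concavity of $v$ shows that $G_\tau=G_0+\tau(G-G_0)$ satisfies

$$v(G_\tau)\ge\tau v(G),\qquad\Gamma(G_\tau)\succeq\tau X(G). \tag{8}$$

Write Hermitian forms in a basis whose last $m-r$ vectors span the null space of $R_0$, and partition them accordingly. For $G\in\mathcal D$ and $x$ in this null space, $\|Dx\|^2\le v(G)x^*Tx$. Hence

$$v(G)T_{22}/\kappa\ \preceq\ X_{22}(G)\ \preceq\ v(G)T_{22}. \tag{9}$$

Let $\Phi(X)=\det X/\det X_{22}$. This is the determinant of a Schur complement, so it is nondecreasing in $X$ and at most $\det X_{11}$. The function $v^\kappa\Phi(X)$, set to zero where $v=0$, is therefore continuous on $\mathcal D$. Let $G'$ maximize it, with values $v'>0$ and $X'\succ0$. By adding null vectors of $R_0$ to the first $r$ basis vectors, we can make $X'$ block diagonal without changing $\Phi$.

Take any $G\in\mathcal D$, with values $v$ and $X$. By concavity and monotonicity, the function

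$$\kappa\log((1-t)v'+tv)+\log\Phi((1-t)X'+tX)$$

is maximal on $[0,1)$ at $t=0$. Differentiation gives

$$a+b\le r+\kappa=s\kappa,\qquad a=\mathrm{Tr}\big((X'_{11})^{-1}X_{11}\big),\quad b=\kappa v/v'.$$

Now $X_{11}\preceq aX'_{11}$, and $X_{22}\preceq bX'_{22}$ by (9). Since $X\succeq0$, for $x=(x_1,x_2)$ we obtain

$$x^*Xx\le\Big(\sqrt{a\,x_1^*X'_{11}x_1}+\sqrt{b\,x_2^*X'_{22}x_2}\Big)^2\le(a+b)\,x^*X'x.$$

Thus $\Gamma(G)\preceq s\kappa X'$, and also $v\le s\kappa v'$. By (6) and (8), $G'_\tau$ is competitive with constant $s\kappa/\tau=\kappa^2$. The selection step in the proof of Theorem 1 then gives an admissible estimator with the same constant.

For part 3, first let $r\ge1$. Take $m=r+N$, $H=I$, $\mathcal U=\{\|x\|^2\le2\}$, and

$$C_w=\mathrm{diag}(I_r/r,\ \delta I_N/N),\qquad G_0=\mathrm{diag}(I_r/2,\ I_N).$$

Let $\mu$ be uniform on the points $\pm e_j\pm e_l$ with $j\le r<l$. Its Wiener filter is $\mathrm{diag}(I_r/2,\ I_N/(1+\delta))$. Every $G$ therefore satisfies

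$$E_\mu g_G\le\delta-\delta/(1+\delta)\le\delta^2. \tag{10}$$

Fix $\rho=1+1/s$ and $0<\zeta<r/s$. Put $q=\rho\delta$ and $p=\sqrt{1/4+q^2}$, and define a small angle $\phi$ by $p\sin\phi=\zeta\delta$. Obtain $R$ from $\mathrm{diag}(pI_r,qI_N)$ by replacing its principal submatrix on the indices $j,l$ with

$$\begin{bmatrix}p\cos\phi&-q\sin\phi\\0&0\end{bmatrix}.$$

Then $R^*R=A+q^2I-zz^*$, where $z=(p\sin\phi)e_j+(q\cos\phi)e_l$. For $G=I-R$, this gives

$$g_G(x)=v(G)-q^2\|x\|^2+|z^*x|^2.$$

Summing the variance over the columns of $G$, we find

$$v(G)=\delta^2\{\rho^2-\zeta^2/r+2\rho(1-1/N)\}+O(\delta^3).$$

Since $2\rho-\rho^2=r/s^2>\zeta^2/r$, we have $v(G)\ge2q^2$ for large $N$ and small $\delta$. Hence $G\in\mathcal D$, and

$$\bar g(e_j+e_l)\ge(\zeta+\rho)^2\delta^2(1+o(1)).$$

By symmetry, the same bound holds on the whole support of $\mu$. Comparing with (10) and letting $\zeta\uparrow r/s$ gives the lower bound $(r/s+\rho)^2=(1+s)^2$.

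For $r=0$, delete the first block, use the unit ball, and let $\mu$ be uniform on the points $e_l$. Then (10) still holds. For $0<\rho<2$, large $N$ and small $\delta$, the choice $R=\rho\delta(I-e_le_l^*)$ has $v\ge\rho^2\delta^2$. It gives a member of $\mathcal D$ that gains $v$ at $e_l$. Now let $\rho\uparrow2$. □

For least squares, the saddle-point estimator is the linear minimax estimator [1]. Part 1 strengthens its known domination property: at every $x$, it obtains at least a quarter of the gain of any linear estimator that dominates least squares.

### 3.3. Intersections of Ellipsoids

A box is an intersection of many quadratic constraints. We next find how many are needed before $\nu$ can grow quadratically.

**Theorem 4.** *Let $\mathcal U=\{x:x^*T_jx\le1,\ 1\le j\le k\}$ with $T_j\succ0$.*

1. *If $k\le3$, then $\nu(\mathcal U)\le m+k$.*
2. *For $k=4$ and every $m\ge10$, there are $T_j$ arbitrarily close to $I$ such that $\nu(\mathcal U)\ge\lfloor(m-2)/8\rfloor^2$.*

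*Proof.* Part 1 uses the standard rank bound for semidefinite programs [12, 13]. An extreme point of $\{S\succeq0:\mathrm{Tr}(T_jS)\le1\}$ of rank $\rho$ has $\rho^2\le k$. Otherwise, a nonzero Hermitian perturbation on its range would preserve all $k$ traces. For $k\le3$, the semidefinite relaxation of $\min_{\mathcal U}g_G$ is therefore exact.

By duality, $G\in\mathcal D$ if and only if there are $\lambda_j\ge0$ with

$$\sum_j\lambda_j\le v(G),\qquad Y\triangleq\sum_j\lambda_jT_j+A-(I-GH)^*(I-GH)\succeq0.$$

Each such pair $(G,\lambda)$ satisfies $g_G(x)\ge\sum_j\lambda_j(1-x^*T_jx)+x^*Yx$. Equality can be arranged by increasing $\lambda_1$. Lemma 2, applied to $\mathrm{diag}(\lambda_1,\dots,\lambda_k,Y)$ on the set of pairs, yields an $(m+k)$-competitive estimator. Theorem 1 now gives part 1.

For part 2, we pass repeatedly to zero sets using Lemma 1.2. We may assume that $m=8N+2$, since extra coordinates are removed by passing to the zero set of their squared norm. Write $x=(\xi_0,\xi_1,p,q)$ with $p,q\in\mathbb C^{4N}$, and form the $2\times2$ matrix

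$$\Delta(x)=[p\ \ q]^*[p\ \ q]-[\xi_0\ \ \xi_1]^*[\xi_0\ \ \xi_1].$$

Let $B_1,B_2,B_3$ be the matrices of the Hermitian forms $\Delta_{11}-\Delta_{22}$, $\mathrm{Re}\,\Delta_{12}$ and $\mathrm{Im}\,\Delta_{12}$. Take $T_j=I+\delta B_j$ for $j\le3$ and $T_4=I$, with small $\delta>0$.

The zero set of $\sum_j(1-x^*T_jx)$ consists of the unit vectors with $\Delta=\Delta_{11}I$. On this set $\Delta_{11}\ge0$, because $\Delta$ is a nonnegative definite matrix minus a singular one. Pass to the zero set of $\Delta_{11}$. There the two Gram matrices are equal, so this set is described by

$$p=\xi_0\omega,\qquad q=\xi_1\omega,\qquad\|\omega\|=1,\qquad|\xi_0|^2+|\xi_1|^2=1/2.$$

On it, the product of a Hermitian form in $\xi$ and one in $\omega$ is a Hermitian form in $(p,q)$, and so belongs to $\mathcal F$.

Split $\omega=(a,a',b,b')$ into four vectors of length $N$. For $\xi_0\ne0$, write $\xi_1/\xi_0=\alpha+\mathrm i\beta$ and define

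$$\begin{aligned}h=|\xi_0|^2\Big[&\sum_{j=1}^N\big(|a_j'-\beta a_j|^2+(\alpha-j)^2|a_j|^2\big)\\&+\sum_{j=1}^N\big(|b_j'-\alpha b_j|^2+(\beta-j)^2|b_j|^2\big)+\Big|\sum_{j=1}^N(a_j-b_j)\Big|^2\Big].\end{aligned}$$

The bracket is affine in $\alpha$, $\beta$ and $\alpha^2+\beta^2$. Multiplied by $|\xi_0|^2$, each of these is a Hermitian form in $\xi$. Hence $h$ extends to a member of $\mathcal F$, nonnegative on the current set by continuity.

At a zero of $h$ with $\xi_0\ne0$, we have $a'=\beta a$ and $b'=\alpha b$, so $(a,b)\ne0$. Each of $a$ and $b$ has at most one nonzero entry, and their sums agree. It follows that $(\alpha,\beta)=(j,l)\in\{1,\dots,N\}^2$ and $a_j=b_l\ne0$. All $N^2$ pairs occur.

On the zero set of $h$, the function $|\xi_0|^2\mathrm{Re}(\bar a_jb_l)$ is positive at the points belonging to $(j,l)$ and zero elsewhere. Lemma 1.1 gives $\nu\ge N^2$. □

## 4. COMPETITIVE MSE BOUNDS FOR NONLINEAR ESTIMATION

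Consider a model $p(y;x)$ with Fisher information $J(x)\succ0$ on $\mathcal U$. Under the usual regularity conditions, the MSE of an estimator with bias $Mx$ is at least

$$\mathrm{MSEB}(M,x)=\|Mx\|^2+\mathrm{Tr}\big((I+M)J^{-1}(x)(I+M)^*\big).$$

If $\hat x$ is efficient, then $(I+M)\hat x$ attains this bound [1, 3]. We now use the gain $g_M(x)=\mathrm{MSEB}(0,x)-\mathrm{MSEB}(M,x)$ over the CRLB, and define $\mathcal D$, $\bar g$, admissibility and competitiveness as before.

### 4.1. Scalar Parameters

When $J^{-1}(x)$ is proportional to $|x|^2$, one linear bias is optimal at every $x$ [1, Theorem 6]. In every scalar model, one linear bias obtains three quarters of the best dominating gain.

**Theorem 5.** *Let $m=1$, and let $a_0$ and $a_1$ be the infimum and supremum of $a(x)=1/(1+|x|^2J(x))$ on $\mathcal U$. Then*

$$M^\circ=-\min\{3a_0/2,\ a_1\}$$

*is admissible and $4/3$-competitive. No smaller constant can be guaranteed in all scalar models.*

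*Proof.* Completing the square gives

$$g_M(x)=(J^{-1}(x)+|x|^2)\{a(x)^2-|M+a(x)|^2\}.$$

Removing the imaginary part of $M$ increases the gain, so we need only consider $M=-t$ with $t$ real. Such an $M$ is in $\mathcal D$ exactly when $0\le t\le2a_0$. The claim is trivial if $a_0=0$.

Let $t=3a_0/2$. Where $a\le2a_0$, we have $g_M/\bar g=1-(1-t/a)^2\ge3/4$. Where $a>2a_0$,

$$\frac{g_M}{\bar g}=\frac{t(2a-t)}{2a_0(2a-2a_0)}\ge\frac34.$$

If $a_1<3a_0/2$, then $t=a_1$ is closer to every $a(x)$ and does better still. The chosen $t$ lies in $[a_0,a_1]$. No other number is at least as close to both endpoints, so $M^\circ$ is admissible.

For sharpness, take $J=1$ on $|x|\le U$ and put $u=t/(2a_0)$. The ratio $g_M/\bar g$ equals $4u(1-u)$ at $|x|=U$. At $x=0$ it tends to $u$, uniformly in $u$, as $U\to\infty$. The smaller of $u$ and $4u(1-u)$ is at most $3/4$. □

*Example.* Let $J^{-1}(x)=\alpha|x|^2+\beta$ on $\mathbb C$, with $0<\alpha\le1$ and $\beta>0$. Then $a_0=\alpha/(1+\alpha)$, and

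$$g_{-t}(x)=\beta t(2-t)+(1+\alpha)t(2a_0-t)|x|^2.$$

The saddle-point rule chooses $t=2a_0$. Its gain is constant, and so becomes negligible relative to the CRLB as $|x|$ grows. Theorem 5 chooses $t=3a_0/2$, which lowers the CRLB by at least the fraction $3a_0/4$ everywhere.

### 4.2. Vector Parameters

The tractable class in [1, 3] consists of models with

$$J^{-1}(x)=\sum_jB_jxx^*B_j^*+\sum_j(C_jxz_j^*+z_jx^*C_j^*)+A_0. \tag{11}$$

**Theorem 6.** *For arbitrary $J$ and $\mathcal U$, there is an admissible $(2m^2+1)$-competitive $M$. If (11) holds on $\mathcal U=\mathbb C^m$, then there is an admissible $(m+1)$-competitive $M$. For every $m\ge2$, the constant $m+1$ is the best possible over the class (11).*

*Proof.* The gains lie in the span of the constants and the real and imaginary parts of the entries of $xx^*$ and $J^{-1}(x)$. This space has dimension at most $2m^2+1$. The proofs of parts 1 and 3 of Theorem 1 apply to it unchanged.

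Under (11), $g_M(x)=[x^*\ \ 1]\,X(M)\,[x^*\ \ 1]^*$ for a Hermitian matrix $X(M)$ of order $m+1$. Multiples of the vectors $(x,1)$ are dense, so pointwise inequalities between gains are equivalent to inequalities between these matrices. In particular, $X$ is concave and $\mathcal D=\{M:X(M)\succeq0\}$. Lemma 2 gives the second claim.

For sharpness, put $N=m+1$. Since $2m-2\ge m$, there are $u_0,\dots,u_m\in\mathbb C^{m-1}$ that sum to zero and have a real span of dimension $m$. Let $h_j=(1,Lu_j)$, $V_0=h_0h_0^*+\delta I$, and $V_j=h_jh_j^*$ for $j\ge1$. With $\omega_1=1$ and $\omega_j=\delta$ for $j\ge2$, the matrix

$$J^{-1}(x)=\delta\Big(V_0+\sum_{j=1}^m\omega_j|x_j|^2V_j\Big)$$

is positive definite and has the form (11). For $M=-\delta D$,

$$g_M(x)/\delta^2=\ell_0+\sum_{j=1}^m\omega_j\ell_j|x_j|^2-\|Dx\|^2,\qquad \ell_j=2\,\mathrm{Re}\,\mathrm{Tr}(DV_j)-\delta\,\mathrm{Tr}(DV_jD^*).$$

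Up to positive factors independent of $M$, the diagonal entries of $X(M)$ are $\gamma_0=\ell_0$ and $\gamma_j=\ell_j-\|De_j\|^2/\omega_j$. The sum $V=\sum_{j=0}^mV_j$ satisfies $Ve_1=(N+\delta)e_1$. Completing squares shows that, for fixed $L$ and every $D$,

$$\sum_{j=0}^m\gamma_j\le\sum_{j=1}^m\omega_j\|Ve_j\|^2=N^2+O(\delta). \tag{12}$$

Now let $D$ have first column $(N,d/L)$, with $d\in\mathbb C^{m-1}$, and all other columns zero. Then $X(M)$ is diagonal, and

$$\gamma_j=2N+2\,\mathrm{Re}(u_j^*d)-(N^2+\|d\|^2/L^2)\,\mathbf 1_{\{j=1\}}+O(\delta).$$

As $d$ varies, $(\mathrm{Re}(u_j^*d))_j$ runs through all real vectors with zero sum. Taking $L$ large and then $\delta$ small, we can therefore approximate any finite collection of positive vectors $(\gamma_j)$ with sum $N^2$. Each corresponding $M$ is in $\mathcal D$.

Thus, for each $j$, some member of $\mathcal D$ has $\gamma_j\ge N^2-o(1)$. A $c$-competitive $M$ must have $c\gamma_j\ge N^2-o(1)$ for all $N$ indices at once. By (12), $c\ge N-o(1)$. □

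We do not claim that the general bound $2m^2+1$ is sharp.

## 5. CONCLUSION

We determined how much of the available reduction in MSE one dominating estimator can retain at all parameter values simultaneously. In the linear model, the worst-case answer is the invariant (4) of the parameter set. Among spanning sets containing the origin, it is smallest for ellipsoids and largest for boxes.

The results also indicate which estimator to use. When the original estimator in (1) is unbiased, the saddle-point rule already achieves the best dimension-free guarantee. When it is biased, that rule can lose almost all of the available gain. On an ellipsoid, the Tikhonov estimator defined by (7) always retains at least the fraction $1/(m+1)$.
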